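# ACTIVE MANIFOLDS, EXTRA VARIABLES, AND MOMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex problem with no active manifold can often be given one by adding variables. We show that this is not always possible, even in semidefinite programming. Consider any set of moment vectors of degree $2d$ in $n$ variables that contains the point evaluations on a nonempty open set and has positive semidefinite moment matrices. Lasserre relaxations of feasible regions with interior are examples. Unless $n=1$, $d=1$, or $n=d=2$, such a set is not the linear image of any finite-dimensional closed convex set, semialgebraic or not, that is ($C^2$) partly smooth at every point. In the three excluded cases, which are those of Hilbert's theorem on sums of squares, the cone of positive semidefinite moment matrices is itself partly smooth at every point.

**Key words.** active set, partial smoothness, extended formulation, nondegeneracy, moment relaxation, sums of squares, eigenvalue optimization

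**AMS subject classifications.** Primary, 90C31, 49J52; Secondary, 90C22, 52A20

## 1. Introduction.

Whether an optimization problem has an active set can depend on how it is written. Take the function $h(x)=\|x\|_1^2$ on $\mathbf R^2$. When Lewis introduced partial smoothness [16], he observed that this function has no active manifold at the origin. However,
$$h(x)=\min_t\,\{t^2:\|x\|_1\le t\}.$$
The right-hand side minimizes the sum of a smooth function and a polyhedral indicator function. That sum has an active manifold at every point of its domain [16, Ex. 3.4 and Cor. 4.7], so one extra variable has removed the defect.

Repairs of this kind are common.

(a) *Linear programming.* A polytope may have degenerate vertices, but it is always a linear image of a simplex, which has none.

(b) *Sums of squares.* The cone of nonnegative univariate quartics has points with no active manifold. Passing to Gram matrices replaces it by the semidefinite cone, which has no such points.

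(c) *A single solution.* Given any point of any compact convex set, one extra variable produces a convex set that is partly smooth everywhere above that point.

The calculus in [16] covers preimages, sums, and level sets. It does not cover linear images, and these examples show why: images of partly smooth sets form a larger class. How much larger? *Is every closed convex set, or at least every spectrahedron, the linear image of a closed convex set that is partly smooth at all of its points?* A positive answer would be a convex resolution of singularities, and would make the absence of an active manifold merely a matter of modeling.

The answer is negative, and the standard relaxations of polynomial optimization are counterexamples. Let $H_{n,d}$ be the cone of linear functionals on polynomials of degree at most $2d$ in $n$ variables that are nonnegative on squares. Call a subset of $H_{n,d}$ a *moment relaxation* if it contains the evaluation functionals at all points of some nonempty open set. Our main result, Theorem 6.4, is the following dichotomy.

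- If $n=1$, $d=1$, or $n=d=2$, then $H_{n,d}$ is partly smooth at every point.
- In all other cases, no moment relaxation is the linear image of a closed convex set that is partly smooth at every point.

The second statement allows any finite number of extra variables and any closed convex constraints on them. The dividing line is the one that Hilbert found for sums of squares [10], although the proof of the second statement does not use his theorem.

The obstruction is of second order. A set that is partly smooth at a point has a single active manifold serving all normal vectors there, so the associated curvature forms depend *linearly* on the normal vector. Now place many atoms on a line in $\mathbf R^n$, and move the line. We show that each atom contributes a tangent vector to the active manifold. Outside Hilbert's cases, linearity forces these vectors to be mutually orthogonal for one of the curvature forms, and a finite-dimensional space has no room for them all. The main technical difficulty is that the atoms need not move differentiably in the extra variables. We recover enough regularity from the way that lines cross each other.

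Earlier work on the existence of active manifolds keeps the formulation fixed. For semialgebraic problems, they exist at the solutions for almost all linear perturbations [3, 5]. Wang, Ma, and Fattahi [20] give a second-order criterion, based on incompatible quadratic expansions, for their absence at a critical point of a given finite-max function. By (c), no test at a single point can settle our question. Our result is consistent with the generic theory, since the failures that we find occur at measures supported on lines.

Earlier work on extended formulations, in the framework of [8], instead fixes the family of cones. Fawzi [7], Averkov [2], and Saunderson [18] use neighborliness to exclude products of cones of bounded complexity. The device of treating every set between the point evaluations and $H_{n,d}$ appears in [2]. Scheiderer [19] shows that the true moment cones have no semidefinite representation outside Hilbert's cases. None of this excludes a partly smooth representation of $H_{n,d}$, which is already a spectrahedron. Indeed, every pointed closed convex cone is partly smooth at its apex, so the class that we exclude is not built from any fixed list of cones. Two further relatives are the work of Kaibel and Walter [12] on the size of nondegenerate extensions of polytopes, and that of Kiselman [14] on the shadows of smooth convex bodies. The question studied here appears to be new.

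## 2. Partial smoothness and lifts.

Our terminology is that of [16, 17]. Spaces are Euclidean, and *smooth*, for maps and manifolds, means twice continuously differentiable. For a closed convex set $S\subset Z$ and a point $z\in S$, it is convenient to work with the inward normals
$$G_S(z)=-N_S(z)=\{g\in Z:\langle g,x-z\rangle\ge0\text{ for all }x\in S\}.$$
The following definition is [16, Prop. 2.11], specialized to convex sets.

DEFINITION 2.1. *A closed convex set $S$ is* partly smooth at $\bar z\in S$ *if there is a manifold $\mathcal M\subset S$ containing $\bar z$ such that*

(i) *the cone $G_S(\bar z)$ spans the normal space $N_{\mathcal M}(\bar z)$;*

(ii) *the map $G_S$ is inner semicontinuous at $\bar z$ relative to $\mathcal M$.*

*It is* everywhere partly smooth *if this holds at each of its points. A* lift *of a set $K\subset X$ is a closed convex set $S\subset Z$ together with a linear map $\pi:Z\to X$ satisfying $\pi(S)=K$.*

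We assume no compatibility between the manifolds at different points. Allowing affine maps $\pi$ would change nothing, since we can replace $S$ by $S\times\{1\}$.

Suppose $S$ is partly smooth at $\bar z$. Write $\mathcal U=T_{\mathcal M}(\bar z)$, $\mathcal V=N_{\mathcal M}(\bar z)$, and $G=G_S(\bar z)$. Near $\bar z$, the manifold is parametrized by
$$\psi(u)=\bar z+u+v(u)\qquad(u\in\mathcal U\text{ small}),$$
where $v$ is smooth, takes values in $\mathcal V$, and satisfies $v(0)=0$ and $\nabla v(0)=0$. Each vector $g\in\mathcal V$ defines a *curvature form* $Q_g=\frac12\nabla^2\langle g,v\rangle(0)$, a symmetric bilinear form on $\mathcal U$ satisfying
$$\langle g,\psi(u)-\bar z\rangle=Q_g(u,u)+o(\|u\|^2).\tag{2.2}$$
The form $Q_g$ is linear in $g$, and it is positive semidefinite when $g\in G$.

For $z$ near $\bar z$, let $z^\flat=\psi(\operatorname{proj}_{\mathcal U}(z-\bar z))$. Thus $z^\flat\in\mathcal M$ and $z-z^\flat\in\mathcal V$. The next result is known [16, Thm. 6.1], [9, 21]. We include a short proof of the form that we need.

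PROPOSITION 2.3 (sharpness and identification). *Suppose $S$ is partly smooth at $\bar z$, and let $g\in\operatorname{ri}G$.*

(i) *There exists $\rho>0$ such that $\langle g,z-z^\flat\rangle\ge\rho\|z-z^\flat\|$ for all $z\in S$ near $\bar z$.*

(ii) *If $z_r\to\bar z$ in $S$ and $g_r\to g$ with $g_r\in G_S(z_r)$, then $z_r\in\mathcal M$ for all large $r$.*

*Proof.* Choose $\rho>0$ and finitely many vectors $g_j\in G$ whose convex hull contains the ball in $\mathcal V$ with center $g$ and radius $2\rho$. For $z\in S$ near $\bar z$, inner semicontinuity puts each $g_j$ within distance $\rho$ of $G_S(z^\flat)$. Hence the vector $w=z-z^\flat$ satisfies $\langle g_j,w\rangle\ge-\rho\|w\|$. If $w\ne0$, the same inequality holds for the convex combination $g-2\rho w/\|w\|$, which gives (i).

For (ii), we have $\langle g_r,z_r-z_r^\flat\rangle\le0$. By (i),
$$\rho\|z_r-z_r^\flat\|\le\|g-g_r\|\,\|z_r-z_r^\flat\|,$$
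so $z_r=z_r^\flat$ eventually. □

## 3. Basic examples.

The following examples indicate how much freedom lifting allows.

*Example* 3.1 (nondegenerate formulations). Polyhedra, second-order cones, and semidefinite cones are everywhere partly smooth, as are finite products of such sets [16, sections 3 and 4]. So are all closed convex sets that are $C^2$-cone reducible at every point [4], by the chain rule [16, Thm. 4.2].

That rule says that if $C$ is partly smooth at $\Phi(z)$ relative to $\mathcal M$, and the smooth map $\Phi$ is transversal to $\mathcal M$ at $z$, then $\Phi^{-1}(C)$ is partly smooth at $z$. For the orthant, transversality is linear independence of the active gradients. For the semidefinite cone, it is the nondegeneracy condition of [1]. Hence any convex formulation over these sets that is nondegenerate at all feasible points gives an everywhere partly smooth lift.

*Example* 3.2 (sums of squares). The cone $\Sigma$ of sums of squares of degree at most $2d$ is a linear image of a semidefinite cone, so it has an everywhere partly smooth lift.

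The lift is needed even for quartics in one variable $a$. Write $\mathrm{ev}_x$ for evaluation at $x$. The cone $G_\Sigma(a^4)$ is the ray through $\mathrm{ev}_0$, so an active manifold at $a^4$ would be a hypersurface. By Proposition 2.3(ii), it would contain $(a^2-\epsilon^2)^2$ for small $\epsilon>0$. But there $\Sigma$ has two independent inward normals, $\mathrm{ev}_\epsilon$ and $\mathrm{ev}_{-\epsilon}$.

*Example* 3.3 (repairing one face). Let $F$ be a nonempty face of a compact convex set $K$, and define
$$S=\operatorname{conv}\{(x,\operatorname{dist}(x,\operatorname{aff}F)):x\in K\}.$$
This is a lift of $K$, and the points above $\operatorname{ri}F$ form the manifold $\mathcal M=\operatorname{ri}F\times\{0\}$. The normal cone to $S$ is constant on $\mathcal M$. It contains $(y,-1)$ for every vector $y$ of norm at most one that is orthogonal to $F-F$, so it spans the normal space of $\mathcal M$. Thus $S$ is partly smooth at all points above $\operatorname{ri}F$. Every point of $K$ lies in the relative interior of a face, so this justifies item (c) of the introduction.

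## 4. Moving faces.

Since a single face can always be repaired, we study faces that move. The following definition asks only that their affine spans move at finite speed.

DEFINITION 4.1. *A* calm family *in $S$ consists of an uncountable set $\Theta\subset\mathbf R$ and maps $z_1,\dots,z_J:\Theta\to S$ such that, for every $\theta\in\Theta$ and every $i$,*
$$\operatorname{dist}\big(z_i(t),\operatorname{aff}\{z_1(\theta),\dots,z_J(\theta)\}\big)=O(|t-\theta|)\quad\text{as }t\to\theta\text{ in }\Theta.$$
*Its* centers *are the points $\bar z(t)=J^{-1}\sum_i z_i(t)$.*

The next result converts such a motion into tangent vectors with controlled curvature.

THEOREM 4.2 (moving faces). *Suppose a closed convex set $S$ is partly smooth at every center of a calm family. Then there exist $\theta\in\Theta$ and nonzero reals $\tau_r\to0$, with $t_r=\theta+\tau_r\in\Theta$, for which the following holds. Use the notation of section 2 at the point $\bar z=\bar z(\theta)$, and let $A=\operatorname{aff}\{z_1(\theta),\dots,z_J(\theta)\}$. Then there are vectors $u_1,\dots,u_J\in\mathcal U$ such that*
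$$\langle c,u_i\rangle=\lim_r\frac{\langle c,z_i(t_r)-\bar z\rangle}{\tau_r}\quad\text{for all }c\in(A-\bar z)^\perp,\tag{4.3}$$
$$Q_g(u_i,u_i)\le 2J\lim_r\frac{\langle g,z_i(t_r)-\bar z\rangle}{\tau_r^2}\quad\text{for all }g\in G.\tag{4.4}$$

*Proof.* For each $t\in\Theta$, choose $g(t)\in\operatorname{ri}G_S(\bar z(t))$. The tuples $(t,z_1(t),\dots,z_J(t),g(t))$ form an uncountable subset of a Euclidean space, so one of them is not isolated. This gives $\theta$ and $t_r\to\theta$, with $t_r\ne\theta$, such that $z_i(t_r)\to z_i(\theta)$ and $g(t_r)\to g(\theta)$. By Proposition 2.3(ii), $\bar z(t_r)\in\mathcal M$ for large $r$.

Let $C$ be the convex hull of the points $z_i(\theta)$. Since $\bar z\in\operatorname{ri}C$, every functional in $G$ is constant on $A$, and hence is minimized over $S$ at each point of $C$. Proposition 2.3(ii), with $g_r=g(\theta)$, now shows that $\mathcal M$ contains a neighborhood of $\bar z$ in $A$. In particular, $A_0=A-\bar z$ is a subspace of $\mathcal U$, and $v$ vanishes near the origin in $A_0$.

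Fix $g\in G$. Near the origin, the smooth function $\langle g,v(\cdot)\rangle$ is nonnegative and vanishes on $A_0$. Its gradient therefore vanishes on $A_0$ too, and so
$$\langle g,v(u)\rangle=O(\operatorname{dist}(u,A_0)^2).$$
Calmness gives $\operatorname{dist}(\bar z(t_r),A)=O(|\tau_r|)$, whence $\langle g,\bar z(t_r)-\bar z\rangle=O(\tau_r^2)$. This quantity is an average of nonnegative terms, so
$$\langle g,z_i(t_r)-\bar z\rangle=O(\tau_r^2)\quad\text{for each }i.\tag{4.5}$$
Since $G$ spans $\mathcal V$, we can pass to a subsequence along which all the limits in (4.4) exist. They are linear in $g$.

Fix $i$, and write $z_i(t_r)=a_r+\tau_ry_r$, where $a_r$ is the nearest point in $A$. By calmness, the sequence $y_r$ is bounded. Passing to a further subsequence, let $u_i$ be its limit. Then (4.3) holds, and (4.5) shows that $u_i$ is orthogonal to $G$, so $u_i\in\mathcal U$.

Put $\kappa=1/(2J)$ and consider the points
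$$x_r=\bar z+\kappa\tau_ry_r=\kappa z_i(t_r)+(1-\kappa)b_r,\qquad b_r=\frac{\bar z-\kappa a_r}{1-\kappa}\in A.$$
The limit of $b_r$ is a convex combination of the points $z_j(\theta)$ with all weights positive, so it lies in $\operatorname{ri}C$. Thus $b_r\in C$ and $x_r\in S$ for large $r$. For $g\in\operatorname{ri}G$, Proposition 2.3(i) and (2.2) give
$$\kappa\langle g,z_i(t_r)-\bar z\rangle=\langle g,x_r-\bar z\rangle\ge\langle g,x_r^\flat-\bar z\rangle=\kappa^2\tau_r^2\big(Q_g(u_i,u_i)+o(1)\big).$$
This proves (4.4) on $\operatorname{ri}G$. Both sides are linear in $g$, so the inequality extends to $G$. □

## 5. Selections.

To apply Theorem 4.2, we need calm families in an arbitrary lift. For semialgebraic lifts we could use generic smoothness, as Scheiderer does [19]. In general, however, a curve may have no differentiable selection anywhere. For instance, the convex hull of the curve $(\cos t,\sin t,\phi(t))$, with $\phi$ continuous, periodic, and nowhere differentiable, is a lift of the disk.

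We show that the affine spans above a full family of lines cannot be so irregular. The proof combines a category argument, of a kind familiar in the theory of functional equations [11], with the standard difference-quotient method for elliptic systems. We begin with the elliptic estimate.

For an integer $i$, let $\Xi_i$ consist of the $m$ vectors $(-ib,b)\in\mathbf Z^m\times\mathbf Z^m$, where $b$ runs over the standard basis of $\mathbf R^m$. Call a set of integers *thin* if it is empty, a singleton, or a residue class modulo some integer $l\ge2$. We give linear maps the Frobenius norm, and write $\Delta_\xi D(k)=D(k+\xi)-D(k)$.

LEMMA 5.1 (a discrete Korn inequality). *Let $E$ and $E'$ be Euclidean spaces. Suppose that $e_1,\dots,e_J\in E$ and that $\{e_i:i\notin R\}$ spans $E$ for every thin set $R$. Then there exists $\gamma>0$ such that every finitely supported function $D$ from $\mathbf Z^{2m}$ to the linear maps $E\to E'$ satisfies*
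$$\mathcal E(D):=\sum_k\sum_{b}\|\Delta_bD(k)\|^2\le\gamma\sum_k\sum_{i=1}^J\sum_{\xi\in\Xi_i}\|\Delta_\xi D(k)e_i\|^2,$$
*where $b$ runs over the standard basis of $\mathbf R^{2m}$.*

*Proof.* For $\sigma$ in the torus $(\mathbf R/2\pi\mathbf Z)^m$, put $[\sigma]^2=\sum_c4\sin^2(\sigma_c/2)$. By Plancherel's theorem, it suffices to prove
$$([\sigma]^2+[\tau]^2)\|Y\|^2\le\gamma\sum_i[\tau-i\sigma]^2\|Ye_i\|^2$$
for all $\sigma,\tau$ in the torus and all complexified linear maps $Y$.

If $(\sigma,\tau)\ne0$, then the integers $i$ satisfying $\tau=i\sigma$ form a thin set, so the sum on the right is positive whenever $Y\ne0$. By compactness, the inequality holds for some $\gamma$ outside any given neighborhood of $(\sigma,\tau)=0$.

Near the origin, each bracket is comparable to the Euclidean norm of its argument. With Euclidean norms the inequality is homogeneous in $(\sigma,\tau)$, and at most one $i$ satisfies $\tau=i\sigma$. It therefore follows by compactness of the unit sphere. □

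We parametrize lines in $\mathbf R\times\mathbf R^m$ by pairs $w=(p,q)\in\mathbf R^{2m}$, the line being $\{(a,p+aq):a\in\mathbf R\}$.

THEOREM 5.2 (calm selections). *Let $S\subset Z$ be closed and convex, $\pi:Z\to X$ linear, $\Omega\subset\mathbf R\times\mathbf R^m$ nonempty and open, and $\Gamma:\Omega\to\pi(S)$ continuous. Fix a nonzero direction $(p',q')\in\mathbf R^{2m}$ and an integer $J_0$. Then there exist $J>J_0$, distinct reals $a_1,\dots,a_J$, a pair $(p,q)$, and a calm family in $S$ such that*
$$\pi z_i(t)=\Gamma\big(a_i,\ p+tp'+a_i(q+tq')\big)\quad\text{for all }t\in\Theta\text{ and all }i.$$

*Proof.* Replacing $S$ by $S\times\{1\}$, we can assume that $S$ lies in a hyperplane missing the origin. Our maps $z_i$ will be bounded, so it then suffices to prove the estimate in Definition 4.1 for linear spans in place of affine spans.

*Step 1: choosing the points $a_i$.* Choose a nonempty open interval $\Lambda$ and a nonempty open set $W\subset\mathbf R^{2m}$ such that $(a,p+aq)\in\Omega$ for all $a\in\Lambda$ and $(p,q)\in W$. For rational $a\in\Lambda$, let $\zeta_a(w)$ be the point of least norm in
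$$S\cap\pi^{-1}\big(\Gamma(a,p+aq)\big).$$
This set-valued map has closed graph, so $\zeta_a$ is Borel measurable. Notice that $\zeta_a(w)$ depends only on $p+aq$.

For each finite set $I$ of rationals in $\Lambda$, let $r_I(w)$ be the dimension of the span of $\{\zeta_a(w):a\in I\}$. The countably many Borel functions $\zeta_a$ and $r_I$ all have continuous restrictions to some residual set $W_0\subset W$ [13, Thm. 8.38]. Fix $w_0\in W_0$.

Let $s(j)$ be the least value of $r_I(w_0)$ over arithmetic progressions $I$ of $j$ distinct rationals in $\Lambda$. The sequence $s(j)$ is nondecreasing and bounded, so $s(j)=s(j^2)$ for some $j>\max\{J_0,2\}$. Put $J=j^2$, and choose a progression $a_i=\alpha+i\beta$, for $1\le i\le J$, attaining $s(J)$. Write $\zeta_i=\zeta_{a_i}$ and $e_i=\zeta_i(w_0)$, and let $E$ be the span of the vectors $e_i$. By our choice of $j$, the vectors indexed by any progression of length $j$ in $\{1,\dots,J\}$ already span $E$.

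Every thin set $R$ misses such a progression. If $R$ is a residue class modulo $l\le j$, use a different residue class. Otherwise, distinct elements of $R$ differ by more than $j$. In that case, either $\{1,\dots,j\}$ misses $R$, or the $j$ integers following its element of $R$ do. Hence Lemma 5.1 applies with $E'=E^\perp$, giving a constant $\gamma$.

*Step 2: the crossing relation.* Use $(p+\alpha q,\beta q)$ as new coordinates for lines, and translate so that $w_0=0$. In these coordinates, which we again call $(p,q)$, the vector $\zeta_i(w)$ depends only on $p+iq$.

Let $P$ be the orthogonal projection onto $E$. Fix $\epsilon>0$ so small that
$$2\gamma mJ(J+1)^2\epsilon^2\le\tfrac12,$$
and so that, whenever $\|x_i-e_i\|\le\epsilon$ for all $i$, the vectors $Px_i$ span $E$. There is an open cube $C\subset W$ around the origin such that, for $w\in C\cap W_0$, we have $\|\zeta_i(w)-e_i\|\le\epsilon$ for all $i$, and the vectors $\zeta_i(w)$ span a space of dimension $\dim E$. That space is therefore the graph of a linear map $B(w):E\to E^\perp$, so
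$$\zeta_i(w)-P\zeta_i(w)=B(w)P\zeta_i(w).\tag{5.3}$$
By compactness of the $\epsilon$-balls, $B$ is bounded on $C\cap W_0$.

Suppose $\xi\in\Xi_i$ and that both $w$ and $w+h\xi$ lie in $C\cap W_0$. These two lines cross above $a_i$, so $\zeta_i$ takes the same value at both. Hence $B(w+h\xi)-B(w)$ annihilates $P\zeta_i(w)$, and consequently
$$\|(B(w+h\xi)-B(w))e_i\|\le\epsilon\,\|B(w+h\xi)-B(w)\|.\tag{5.4}$$

*Step 3: an energy bound.* The set $C\setminus W_0$ is meager, so it misses $w^*+\mathbf Q^{2m}$ for some $w^*$. Fix a smooth function $\chi\ge0$ with compact support in $C$, equal to one on a neighborhood of a smaller closed cube $C'$. For small rational $h>0$, define
$$D_h(k)=(\chi B)(w^*+hk)\qquad(k\in\mathbf Z^{2m}),$$
with value zero outside $C$. For $\xi\in\Xi_i$, inequality (5.4) gives
$$\|\Delta_\xi D_h(k)e_i\|\le\epsilon\|\Delta_\xi D_h(k)\|+O(h),$$
uniformly in $k$. The left-hand side vanishes for all but $O(h^{-2m})$ values of $k$.

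Each $\xi$ is a sum of at most $J+1$ unit coordinate steps, so $\sum_k\|\Delta_\xi D_h(k)\|^2\le(J+1)^2\mathcal E(D_h)$. Lemma 5.1 and our choice of $\epsilon$ now yield
$$\mathcal E(D_h)\le\tfrac12\mathcal E(D_h)+O(h^{2-2m}).$$
Therefore the multilinear interpolants of $\chi B$ on the grids $w^*+h\mathbf Z^{2m}$ are bounded in the Sobolev space $H^1$. By Rellich's theorem, along some sequence $h\downarrow0$ they converge in $L^2$ to a function $B_\infty\in H^1$.

*Step 4: passing to the limit.* Let $w_h$ denote the lower corner of the grid cell containing $w$. The step functions $w\mapsto(\chi B)(w_h)$ differ from the interpolants by $O(h)$ in $L^2$, so $B(w_h)\to B_\infty(w)$ in $L^2(C')$. Along a subsequence, each bounded function $w\mapsto\zeta_i(w_h)$ converges weakly in $L^2(C')$ to a function $\zeta_i^\infty$. For almost every $w\in C'$, three properties follow.

- We have $\zeta_i^\infty(w)\in S$ and $\|\zeta_i^\infty(w)-e_i\|\le\epsilon$, because these constraints are closed and convex.
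- We have $\pi\zeta_i^\infty(w)=\pi\zeta_i(w)$, because $\pi\zeta_i$ is continuous.
- Equation (5.3) holds for $\zeta_i^\infty$ and $B_\infty$, because one factor converges strongly and the other weakly.

At such points $w$, the vectors $\zeta_i^\infty(w)$ span the graph of $B_\infty(w)$.

Return to the original coordinates for lines. The function $B_\infty$ has a representative that is absolutely continuous on almost every line parallel to $(p',q')$ [6, section 4.9]. By Fubini's theorem, we can choose one such line $w(t)=(p,q)+t(p',q')$ and a set $\Theta$ of positive measure on which $w(t)\in C'$, the three properties hold, and $B_\infty(w(\cdot))$ is differentiable. Put $z_i(t)=\zeta_i^\infty(w(t))$. For $t,\theta\in\Theta$, the distance from $z_i(t)$ to the graph of $B_\infty(w(\theta))$ is at most
$$\|B_\infty(w(t))-B_\infty(w(\theta))\|\,\|Pz_i(t)\|,$$
which is $O(|t-\theta|)$ as $t\to\theta$. □

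## 6. Moment relaxations.

Let $n,d\ge1$, and let $\mathbf R[x]_k$ denote the polynomials of degree at most $k$ in $n$ variables. The *moment matrix* $M(\mu)$ of a linear functional $\mu$ on $\mathbf R[x]_{2d}$ represents the form $(f,f')\mapsto\mu(ff')$ on $\mathbf R[x]_d$. Thus $H_{n,d}$ is the set of functionals with positive semidefinite moment matrix. A *moment relaxation* is a set $K$ satisfying
$$\{\mathrm{ev}_x:x\in\Omega\}\subset K\subset H_{n,d}$$
for some nonempty open set $\Omega\subset\mathbf R^n$.

For a region with nonempty interior defined by polynomial inequalities, the order-$d$ relaxation of Lasserre [15] is an example. So is any strengthening of it by valid constraints, and so is the convex hull of the evaluations on the region. We say that $(n,d)$ is a *Hilbert case* if $n=1$, $d=1$, or $n=d=2$.

THEOREM 6.1 (persistent degeneracy). *If $(n,d)$ is not a Hilbert case, then every lift $(S,\pi)$ of a moment relaxation contains uncountably many points $z$ at which $S$ is not partly smooth and $M(\pi z)$ is singular.*

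*Proof.* Restricting functionals to polynomials of lower degree in fewer variables is a linear map that takes moment relaxations to moment relaxations. If a restricted moment matrix is singular, then so is the original positive semidefinite one. We can therefore assume that $(n,d)$ is $(2,3)$ or $(3,2)$.

Write the variables as $(a,y)\in\mathbf R\times\mathbf R^m$, where $m=n-1$. Choose the direction $(p',q')$ so that
$$p'+aq'=\begin{cases}1&(m=1),\\(1,a)&(m=2).\end{cases}$$
Theorem 5.2, with $\Gamma(x)=\mathrm{ev}_x$, gives a calm family with $J>\dim Z$ and $\pi z_i(t)=\mathrm{ev}_{x_i(t)}$, where
$$x_i(t)=\big(a_i,\ p+tp'+a_i(q+tq')\big).$$
The centers $\bar z(t)$ are distinct, since $(\pi\bar z(t))(y_1)$ is $t$ plus a constant. Their moment matrices are singular, since the points $x_i(t)$ are collinear. It suffices to show that $S$ is partly smooth at only countably many centers. Suppose otherwise. After shrinking $\Theta$, we can apply Theorem 4.2, whose notation we adopt.

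Identify each polynomial $f\in\mathbf R[x]_{2d}$ with the vector in $Z$ representing the functional $z\mapsto(\pi z)(f)$. The components $\eta_1,\dots,\eta_m$ of
$$\eta=y-(p+\theta p')-a(q+\theta q')$$
are affine polynomials vanishing at all the points $x_i(\theta)$. Define
$$\mathcal F=\operatorname{span}\{a^k\eta_c:0\le k\le d-1,\ 1\le c\le m\}\subset\mathbf R[x]_d.$$
For $f\in\mathcal F$, the functional $f^2$ is nonnegative on $S$ and vanishes at $\bar z$, so $f^2\in G$. By polarization, $ff'\in\mathcal V$ for all $f,f'\in\mathcal F$. Since $\eta(x_i(t_r))=\tau_r(p'+a_iq')$, we have
$$f(x_i(t_r))=\tau_r\,\ell_i(f)\qquad(f\in\mathcal F)$$
for a linear functional $\ell_i$ that is independent of $r$. Moreover, $\ell_i(\eta_1)=1$. We claim that the form $Q=Q_{\eta_1^2}$ satisfies
$$Q(u_i,u_i)\ge1,\qquad Q(u_i,u_j)=0\quad(i\ne j).\tag{6.2}$$

To prove the inequality, note that (4.3) gives $\langle\eta_1,u_i\rangle=1$. Since $\pi(S)\subset H_{n,d}$, the Cauchy–Schwarz inequality gives
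$$\langle\eta_1,z\rangle^2\le\langle1,z\rangle\,\langle\eta_1^2,z\rangle\qquad(z\in S).$$
At the point $z=\psi(su_i)$, this reads $s^2\le s^2Q(u_i,u_i)+o(s^2)$, by (2.2). The inequality follows.

For the equation, let $\mathcal F_i=\ker\ell_i$. If $f\in\mathcal F_i$, then (4.4) shows that the positive semidefinite form $Q_{f^2}$ vanishes at $(u_i,u_i)$, and hence that $Q_{f^2}(u_i,\cdot)=0$. Since $Q_g$ is linear in $g$, polarization gives
$$Q_{ff'}(u_i,\cdot)=0\qquad(f,f'\in\mathcal F_i).$$
Thus $Q_g(u_i,u_j)=0$ whenever $g$ is a product of two elements of $\mathcal F_i$ or of two elements of $\mathcal F_j$.

Fix $i\ne j$, put $\alpha=a-a_i$ and $\beta=a-a_j$, and define four polynomials as follows.

| $(n,d)$ | $f_0$ | $f_1$ | $f_2$ | $f_3$ |
|---|---|---|---|---|
| $(2,3)$ | $\alpha^2\eta_1$ | $\alpha\beta\eta_1$ | $\alpha\beta\eta_1$ | $\beta^2\eta_1$ |
| $(3,2)$ | $\alpha(\eta_2-a_i\eta_1)$ | $\alpha(\eta_2-a_j\eta_1)$ | $\beta(\eta_2-a_i\eta_1)$ | $\beta(\eta_2-a_j\eta_1)$ |

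In both cases these polynomials span $\mathcal F$, and
$$f_0,f_1,f_2\in\mathcal F_i,\qquad f_1,f_2,f_3\in\mathcal F_j,\qquad f_0f_3=f_1f_2.$$
Every product $f_kf_l$ is therefore a product of two elements of $\mathcal F_i$ or of two elements of $\mathcal F_j$. Since $\eta_1^2$ is a linear combination of these products, (6.2) follows.

By (6.2), the vectors $u_1,\dots,u_J$ are linearly independent. This contradicts $J>\dim Z$. □

The identity $f_0f_3=f_1f_2$ needs either a third variable or a third degree. Without it, the conclusion reverses.

PROPOSITION 6.3 (Hilbert's cases). *In each Hilbert case, the cone $H=H_{n,d}$ is everywhere partly smooth.*

*Proof.* When $d=1$, the cone $H$ is a semidefinite cone, and Example 3.1 applies. In the other cases we homogenize, and work with forms in $n+1$ variables. Every nonnegative form of degree $2d$ is a sum of squares [10]. By duality, each $\mu\in H$ can be written as
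$$\mu=\sum_{i=1}^k\mathrm{ev}_{x_i}\qquad(k\ge0),$$
with nonzero, pairwise nonproportional vectors $x_i\in\mathbf R^{n+1}$. The kernel $\mathcal W$ of $M(\mu)$ consists of the forms of degree $d$ vanishing at every $x_i$. Since the cone of sums of squares is closed, $G_H(\mu)$ consists of the sums of squares of elements of $\mathcal W$.

Let $\mathcal D$ be the space of forms of degree $2d$ whose gradients vanish at every $x_i$. We claim that $H$ is partly smooth at $\mu$ under the following conditions:

(i) $\mathcal W$ has codimension $k$ among the forms of degree $d$;

(ii) $\mathcal D$ has codimension $k(n+1)$ among the forms of degree $2d$;

(iii) $\mathcal D$ is spanned by products of two elements of $\mathcal W$.

Indeed, by (ii), the map $(x_1,\dots,x_k)\mapsto\sum_i\mathrm{ev}_{x_i}$ is an immersion near the given points. It therefore parametrizes a manifold $\mathcal M\subset H$ with normal space $\mathcal D$ at $\mu$. By (iii), the cone $G_H(\mu)$ spans this space. By (i), the kernel varies continuously along $\mathcal M$, so $G_H$ is inner semicontinuous there. This proves the claim.

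Suppose $n=1$. If $\mathcal W=\{0\}$, then $\mu$ is an interior point of $H$. Otherwise $k\le d$. Let $\phi$ be the product of $k$ nonzero linear forms vanishing at the respective points $x_i$. Then $\mathcal W$ consists of the multiples of $\phi$ and $\mathcal D$ consists of the multiples of $\phi^2$, so all three conditions hold.

Suppose $n=d=2$ and $k\le2$. We can assume that the $x_i$ are the first $k$ coordinate vectors. Then $\mathcal W$ is spanned by the quadratic monomials of degree at most one in each of the first $k$ variables. Similarly, $\mathcal D$ is spanned by the quartic monomials of degree at most two in each of those variables. Again all three conditions hold.

Finally, suppose $n=d=2$ and $k\ge3$. In suitable coordinates $(x,y,z)$, the conics through three distinct projective points are spanned either by $\{xy,yz,zx\}$ or by $\{xz,yz,z^2\}$. In either case, the six pairwise products are distinct monomials. Hence no nonzero symmetric matrix with range in $\mathcal W$ is a Gram matrix of the zero form. This says precisely that the linear map $M$ is transversal at $\mu$ to the manifold of matrices with the rank of $M(\mu)$. The result follows from [16, Thm. 4.2 and Ex. 4.14]. □

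We can now state the main result.

THEOREM 6.4 (partly smooth lifts). *For integers $n,d\ge1$, the following properties are equivalent:*

(i) *the cone $H_{n,d}$ is everywhere partly smooth;*

(ii) *the cone $H_{n,d}$ has an everywhere partly smooth lift;*

(iii) *some moment relaxation $K\subset H_{n,d}$ has an everywhere partly smooth lift;*

(iv) *$n=1$, $d=1$, or $n=d=2$.*

*Proof.* Clearly (i) implies (ii), and (ii) implies (iii). Theorem 6.1 shows that (iii) implies (iv), and Proposition 6.3 shows that (iv) implies (i). □

COROLLARY 6.5 (no nondegenerate formulation). *Suppose $(n,d)$ is not a Hilbert case. Let $C$ be an everywhere partly smooth closed convex set, and let $\Phi$ be a smooth map on a Euclidean space with $\Phi^{-1}(C)$ convex. If some linear image of $\Phi^{-1}(C)$ is a moment relaxation, then at uncountably many points $z\in\Phi^{-1}(C)$ the map $\Phi$ is not transversal to the active manifold of $C$ at $\Phi(z)$.*

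*Proof.* Combine Theorem 6.1 with the chain rule, as in Example 3.1. □

NOTE 6.6 (scope). The sets with everywhere partly smooth lifts include all linear images of semidefinite cones. By Theorem 6.4, this class is not closed under intersection with subspaces. Nor is it closed under duality, since $H_{n,d}$ is dual to the cone in Example 3.2. We do not characterize the class in general.

Two features of our definition of a lift are essential. First, the lift must be convex. For large $k$, the graph of the map $(x_1,\dots,x_k)\mapsto\sum_i\mathrm{ev}_{x_i}$ on $(\mathbf R^{n+1})^k$ is a closed smooth manifold projecting onto the whole moment cone. Second, the boundary must be attained. The epigraph of $-\log\det M(\cdot)$ is a closed convex set with smooth boundary that projects onto the interior of $H_{n,d}$.

## 7. Example.

We began with a convex function that one extra variable repairs. We end with one that no finite number of extra variables can repair. It is an instance of eigenvalue optimization, one of the motivating problems of [16], with a matrix that depends linearly on the variables.

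Take $(n,d)=(2,3)$ or $(3,2)$, so that moment matrices are 10-by-10. Let $\mu_0$ be integration against the standard Gaussian measure. Write moment matrices in a basis orthonormal for that measure, so that $M(\mu_0)=I$, and define
$$f(\mu)=\lambda_1(M(\mu)),$$
where $\lambda_1$ denotes the largest eigenvalue. We claim that *no closed convex function $h$ that is partly smooth at every point of its domain, in the sense of* [16, Def. 2.7], *satisfies*
$$f(\mu)=\min_{u\in\mathbf R^N}h(\mu,u)\quad\text{for all }\mu,$$
*with the minimum attained, for any $N$.*

Suppose $h$ were such a function. Let $S$ be its epigraph, and put $\pi(\mu,u,s)=s\mu_0-\mu$. At each point of $S$ we have $s\ge f(\mu)$, so the matrix $sI-M(\mu)$ is positive semidefinite. Thus $\pi(S)\subset H_{n,d}$. Conversely, if $\nu\in H_{n,d}$, then $f(-\nu)\le0$, so attainment gives a point $(-\nu,u,0)\in S$ above $\nu$. Hence $S$ is a lift of $H_{n,d}$.

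By Theorem 6.1, there is a point $(\mu,u,s)\in S$ at which $S$ is not partly smooth and $sI-M(\mu)$ is singular. Singularity gives $s=f(\mu)\le h(\mu,u)\le s$, so the point lies on the graph of $h$. But the function $(\mu,u,s)\mapsto h(\mu,u)-s$ is partly smooth there, and its restriction to the active manifold has no critical point. By [16, Thm. 4.10], its level set $S$ is partly smooth at this point, a contradiction.
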